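# The Optimal Complexity of Coordinate Descent under a Smoothness Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known guarantee for coordinate descent on $\mu$-strongly convex functions sees only the diagonal of the smoothness matrix $M$: it uses $O(\sum_i\sqrt{M_{ii}/\mu}\,\log(1/\varepsilon))$ partial derivatives. We reduce this count to $O(\operatorname{tr}(M^{1/2})/\sqrt\mu\cdot\log(1/\varepsilon))$, which is never larger and can be smaller by a factor $\sqrt n$ on $n$ coordinates. The objective need not be quadratic. Our method combines momentum with a scale mixture of determinantal point processes, and it needs the same order of rounds as accelerated gradient descent. For blocks of unrestricted size, we prove a matching lower bound for every $M\succeq2\mu I$. It applies to all randomized algorithms, including those that may query linear combinations of block gradients. Under any smoothness matrix, the given coordinates are therefore as useful as the eigenvectors.

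## 1 Introduction

Coordinate descent replaces each gradient by a few partial derivatives, and with momentum it can be much cheaper than accelerated gradient descent (Nesterov, 2012; Lee and Sidford, 2013). Suppose that the Hessian of the objective lies between $\mu I$ and a known matrix $M$. The best known number of partial derivatives for relative accuracy $\varepsilon$ is

$$O\Big(\sum_{i=1}^n\sqrt{M_{ii}/\mu}\;\log\frac1\varepsilon\Big),\tag{1}$$

due to Allen-Zhu et al. (2016) and Nesterov and Stich (2017). However, in learning problems $M$ is typically a feature covariance and is far from diagonal. When features are correlated, a few directions of large curvature inflate every diagonal entry, and (1) pays for these directions in every coordinate.

We ask whether the rest of $M$ can lower the count, and what the optimal count is for a given $M$. Rodomanov and Kropotov (2020) posed a version of the first question. They used the off-diagonal entries through volume sampling, and asked whether that method can be accelerated in the manner of (1). We answer both questions in terms of

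$$\mathcal T:=\frac{\operatorname{tr}(M^{1/2})}{\sqrt\mu}.$$

Our contributions are:

- Volume sampling with a suitable random set size makes the mean inverse of the sampled submatrix exactly proportional to $M^{-1/2}$. With momentum, this gives a method that uses $O(\mathcal T\log(1/\varepsilon))$ queries on every smooth strongly convex function (Theorem 1).
- The same method runs in $O(\sqrt{L/\mu}\log(1/\varepsilon))$ rounds, where $L=\lambda_{\max}(M)$. The optimal orders of queries and of rounds are attained together (Section 5).
- There is a fixed order of the coordinates such that querying a random prefix gives the same bounds, with linear arithmetic cost per query (Theorem 2).
- For every $M\succeq2\mu I$ and sufficiently large blocks, every randomized algorithm needs $\Omega(\mathcal T\log(1/\varepsilon))$ queries, even with a stronger oracle (Theorem 3).

## 2 Related Work

**Accelerated coordinate descent.** The bound (1) comes from sampling coordinate $i$ with probability proportional to $\sqrt{M_{ii}}$. Hanzely and Richtárik (2019) allow arbitrary random sets and a full smoothness matrix. Their bound is of order $\max_i\sqrt{v_i/\mu}/p_i$ rounds per constant factor of accuracy, with inclusion probabilities $p_i$ and parameters $v_i\ge M_{ii}$. Multiplied by the mean batch size $\sum_ip_i$, this is at least the sum in (1). We use the momentum scheme of Nesterov and Stich (2017) with a different gradient estimate.

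**Spectral guarantees.** Rodomanov and Kropotov (2020) and Mutný et al. (2020) obtain spectral rates for determinantal sampling without acceleration, and we use an expectation formula from the latter. For quadratics, there are accelerated block methods (Tu et al., 2017; Dereziński et al., 2025) and methods that add eigenvectors to the search directions (Kovalev et al., 2018). Yue et al. (2023) state bounds in terms of $\operatorname{tr}(M^{1/2})$ for zeroth-order optimization along Gaussian directions. Their extension beyond quadratics assumes a Lipschitz Hessian and has an additional dimension-dependent term. Our upper bound uses only the given coordinates and first-order smoothness. It is analogous to the theorem of Krieg and Ullrich (2021) that point values approximate nearly as well as general linear measurements.

**Lower bounds.** Hannah et al. (2019) match (1) for methods satisfying a span condition, when only the coordinate smoothness constants are prescribed. This corresponds to diagonal $M$. Their argument, like the finite-sum bounds of Woodworth and Srebro (2016) and Lan and Zhou (2018), charges each query to one independent subproblem. For general $M$, a single query touches every subproblem, so this accounting is unavailable. We replace it by a determinant potential. Our reduction from general algorithms to span algorithms is related to the block Krylov reduction of Chewi et al. (2023).

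## 3 Coordinate Descent Under a Smoothness Matrix

**Function class.** The variable $x\in\mathbb R^{n\times m}$ has rows $x_1,\dots,x_n$, which we call blocks. Scalar coordinates are the case $m=1$. We use the Frobenius inner product and norm $|\cdot|$. Let $M\in\mathbb R^{n\times n}$ be positive definite, with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_n\ge\mu\ge0$. The class $\mathcal F_m(M,\mu)$ consists of the differentiable functions that have a minimizer $x_\star$ and satisfy, for all $x$ and $\delta$,

$$\tfrac\mu2|\delta|^2\le f(x+\delta)-f(x)-\langle\nabla f(x),\delta\rangle\le\tfrac12\langle\delta,M\delta\rangle.\tag{2}$$

We write $f_\star=f(x_\star)$. For example, a linear model with $m$ outputs, $f(x)=\ell(Ax)+\frac\mu2|x|^2$ with $\ell$ convex and $1$-smooth, has $M=A^\top A+\mu I$.

**Queries.** A *coordinate query* $(x,i)$ returns the block gradient $\nabla_if(x)\in\mathbb R^m$. A *directional query* $(x,c)$, with $c\in\mathbb R^n$, returns $f(x)$ and $\sum_ic_i\nabla_if(x)$. A *round* is a collection of queries at one point.

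**Complexity.** Algorithms know $M$ and $\mu$, and may be adaptive and randomized. Let $\mathcal N(M,\mu,\varepsilon)$ be the least $N$ with the following property. For every $m$, some algorithm makes at most $N$ coordinate queries and, on each $f\in\mathcal F_m(M,\mu)$, returns with probability at least $2/3$ a point $\hat x$ with

$$f(\hat x)-f_\star\le\varepsilon\,(f(0)-f_\star).$$

Define $\mathcal N_{\rm dir}\le\mathcal N$ in the same way with directional queries.

## 4 Main Results

This section explains the constructions. The formal statements and complete proofs are in the appendix.

### 4.1 One sampling measure and an exact identity

If we could query along the eigenvectors of $M$, then (1) in that basis would give $\mathcal T$. The method would visit the $j$th eigenvector with frequency proportional to $\sqrt{\lambda_j}$. We reproduce these frequencies with sets of coordinates.

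For $S\subseteq[n]$, let $M_S$ be the principal submatrix, and let $M_S^+$ be its inverse padded with zeros to size $n\times n$. For nonempty $S$, put

$$\nu(S):=\frac2\pi\int_0^\infty\frac{\det(M_S/t^2)}{\det(I+M/t^2)}\,dt.\tag{3}$$

The integrand is the law of a determinantal point process at scale $t$. Among sets of one size, $\nu(S)$ is proportional to $\det M_S$, so $\nu$ is a mixture of volume samplings. It satisfies (Lemma B.1)

$$\sum_S\nu(S)\,M_S^+=M^{-1/2},\qquad \sum_S\nu(S)\,|S|=\operatorname{tr}(M^{1/2}).\tag{4}$$

### 4.2 The upper bound: sampling and curvature

Fix a mean batch size $b>0$, and put

$$\sigma:=\operatorname{tr}(M^{1/2})/b,\qquad \rho:=\sigma+\sqrt L.$$

At a point $y$, draw independent counts $\xi_S\sim\mathrm{Poisson}(\nu(S)/\sigma)$ and form

$$\Delta=\sum_S\xi_S\,M_S^+\nabla f(y),\qquad x^+=y-\frac\sigma\rho\,\Delta,\qquad \hat g=\sigma M^{1/2}\Delta.\tag{5}$$

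Only blocks in the sampled sets are queried, at most $b$ of them on average. The descent step $x^+$ changes only these blocks, while $\hat g$ spreads the same information over all blocks. For $\mu>0$, one round of the method is

$$y=\frac{x+\alpha z}{1+\alpha},\qquad x\leftarrow x^+,\qquad z\leftarrow(1-\alpha)z+\alpha y-\frac\alpha\mu\,\hat g,\qquad \alpha:=\frac{\sqrt\mu}\rho.$$

**Theorem 1** (informal; Theorem B.3). *For every $f\in\mathcal F_m(M,\mu)$, the method reaches relative accuracy $\varepsilon$ in expectation after*

$$\Big(\frac{\mathcal T}b+\sqrt{\frac L\mu}\Big)\log\frac2\varepsilon$$

*rounds, with at most $b$ coordinate queries per round on average.*

The first term comes from the sampling variance and the second from the largest curvature. The exponent $-\frac12$ in (4) is what makes the proof work. With this exponent, the matrix that removes the bias of $\Delta$ is $M^{1/2}$. The second moment of $\hat g$ is then proportional to $\mathbb E\langle\Delta,M\Delta\rangle$, the same quantity that controls the descent step.

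### 4.3 A fixed order and random prefixes

The method (5) samples and inverts new submatrices in every round. This can be avoided at the price of a constant factor.

**Theorem 2** (informal; Theorem C.2). *From $M$ one can compute an order of the blocks and a distribution on its prefixes with the following property. Querying one random prefix per round reaches accuracy $\varepsilon$ with $O(\mathcal T\log(1/\varepsilon))$ expected queries, in $O(\sqrt{L/\mu}\log(1/\varepsilon))$ rounds, with $O(nm)$ arithmetic operations per query.*

### 4.4 The lower bound

**Theorem 3** (Corollary E.2). *For every $\mu>0$, every $M\succeq2\mu I$ and every $\varepsilon\in(0,1)$,*

$$\frac{\mathcal T}{30}\log\frac1{140\,\varepsilon}\ \le\ \mathcal N_{\rm dir}(M,\mu,\varepsilon)\ \le\ \mathcal N(M,\mu,\varepsilon)\ \le\ 18\,\mathcal T\log\frac{12}\varepsilon.$$

Some gap between $M$ and $\mu I$ is necessary, since $n$ queries find the exact minimizer when $M=\mu I$. The assumed gap can always be arranged by halving $\mu$.

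The hard function has one copy of Nesterov's quadratic chain for each eigenvector of $M$. If the chains occupied separate subspaces, one query could advance all of them at once. We instead place them along the rays of a tree, where superposed chains interfere. We then show that an algorithm gains at most six chain steps per query on average, summed over all chains.

## 5 Benefits of Correlation

**Comparison with square-root sampling.** Since $M_{ii}=\sum_k(M^{1/2})_{ik}^2$,

$$\operatorname{tr}(M^{1/2})\le\sum_i\sqrt{M_{ii}}\le\sqrt{n\operatorname{tr}M}\le\sqrt n\,\operatorname{tr}(M^{1/2}).$$

The first inequality is strict unless $M$ is diagonal. The gain is largest when a decaying spectrum is spread evenly over the coordinates. The table gives the order of the number of queries per constant factor of accuracy when $\lambda_j=2\mu(n/j)^a$ and $M$ has constant diagonal.

| method | $1<a<2$ | $a=2$ | $a>2$ |
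|---|---|---|---|
| accelerated gradient descent | $n^{1+a/2}$ | $n^2$ | $n^{1+a/2}$ |
| square-root sampling (1) | $n^{(1+a)/2}$ | $n^{3/2}$ | $n^{(1+a)/2}$ |
| Theorem 1 | $n$ | $n\log n$ | $n^{a/2}$ |

For $1<a<2$, halving the error takes as many queries as a constant number of full gradients, although the condition number is of order $n^a$.

**Critical batch size.** The two terms of Theorem 1 are equal at

$$b_{\rm crit}:=\operatorname{tr}(M^{1/2})/\sqrt L.$$

At this batch size, one factor $e$ of accuracy costs $2\sqrt{L/\mu}$ rounds and $2\mathcal T$ queries. Both orders are optimal. For rounds, apply Theorem 3 with $n=1$ along the top eigenvector, and use the known function $\frac\mu2|\cdot|^2$ along the others. A round is then simulated by a single query.

## 6 Discussion and Limitations

Our methods need $M$, or any matrix upper bound on it, whereas (1) needs only its diagonal. They improve the number of queries. This improves running time when a query costs at least as much as a vector operation and the preprocessing of $M$ is amortized. If the problem can be rewritten cheaply in the eigenbasis of $M$, then (1) already gives $\mathcal T$ there, and Theorem 3 shows that no other basis does better.

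The upper bounds hold for every block size, including $m=1$. The lower bound is dimension-free in the usual sense of first-order complexity, and its proof uses very large $m$. It cannot hold for all $M$ at $m=1$, because cutting-plane methods then use about $n^2$ queries, with only logarithmic dependence on the condition number (Nemirovski and Yudin, 1983).

Finally, our sets have random size. We do not analyze acceleration with volume sampling of one fixed size.

## 7 Conclusions and Future Work

For every smoothness matrix, the dimension-free query complexity of block coordinate descent is determined by $\operatorname{tr}(M^{1/2})/\sqrt\mu$. Up to constants, it does not depend on how the eigenvectors are oriented relative to the coordinates. Future work could learn $M$ during optimization, handle constraints at low arithmetic cost, or determine the complexity at a fixed block size, where cutting planes and momentum compete.

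## References

- Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
- M. Dereziński, D. Needell, E. Rebrova and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
- R. Hannah, F. Feng and W. Yin. A2BCD: Asynchronous acceleration with optimal complexity. ICLR, 2019.
- F. Hanzely and P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. AISTATS, 2019.
- D. Kovalev, E. Gorbunov, E. Gasanov and P. Richtárik. Stochastic spectral and conjugate descent methods. arXiv:1802.03703, 2018.
- D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. Foundations of Computational Mathematics, 2021.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. Mathematical Programming, 2018.
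- Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.
- M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. AISTATS, 2020.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM Journal on Optimization, 2012.
- Y. Nesterov and S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. SIAM Journal on Optimization, 2017.
- G. Popescu. Isometric dilations for infinite sequences of noncommuting operators. Transactions of the AMS, 1989.
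- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. SIAM Journal on Optimization, 2020.
- D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel Journal of Mathematics, 2012.
- S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan and B. Recht. Breaking locality accelerates block Gauss–Seidel. ICML, 2017.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- P. Yue, L. Yang, C. Fang and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

# Appendix

## A The results at a glance

| where | claim | result | scope |
|---|---|---|---|
| §4.1 | the identities (4) | Lemma B.1 | exact, every $M\succ0$ |
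| §4.2 | upper bound at every batch size | Theorem B.3 | every $m$, $\mu\ge0$ |
| §4.3 | random prefixes suffice | Theorem C.2 | every $m$, $\mu\ge0$ |
| §4.4 | the chains share one query budget | Proposition D.3 | span algorithms, $M\succeq2\mu I$ |
| §4.4 | lower bound | Theorem E.1 | all randomized algorithms, large $m$, $M\succeq2\mu I$ |

Appendices B and C prove the upper bounds with a common acceleration lemma. Appendices D and E prove the lower bound and can be read independently of them. Beyond standard linear algebra and probability, every ingredient is proved here.

## B The sampling identity and the upper bound

This section proves (4), isolates the property of a gradient estimate that acceleration needs, and verifies that property for (5). The first step is the expectation formula of Mutný et al. (2020), which we rederive and integrate over scales.

**Lemma B.1** (Exact identity). *The weights (3) are finite and satisfy (4).*

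*Proof.* For every square matrix $X$ we have $\sum_{S\subseteq[n]}\det X_S=\det(I+X)$, where the empty determinant is one. Hence

$$P_t(S):=\frac{\det(M_S/t^2)}{\det(I+M/t^2)}$$

is a probability distribution. For nonempty $S$ it is $O(t^{-2})$ as $t\to\infty$, so $\nu(S)$ is finite.

Differentiating the determinant expansion at a positive definite $X$ gives

$$\sum_S\det(X_S)X_S^+=\det(I+X)(I+X)^{-1},$$

where the empty set contributes zero. At $X=M/t^2$ this reads $\sum_SP_t(S)M_S^+=(M+t^2I)^{-1}$. Integrating and using $\frac2\pi\int_0^\infty(\lambda+t^2)^{-1}dt=\lambda^{-1/2}$ gives the first identity. Multiplying it by $M$ and taking traces gives the second, since $\operatorname{tr}(MM_S^+)=|S|$. ∎

A *$\rho$-step* at $y$ is a random pair $(\hat g,x^+)$ such that

$$\mathbb E\hat g=\nabla f(y),\qquad \mathbb Ef(x^+)\le f(y)-\frac{\mathbb E|\hat g|^2}{2\rho^2}.\tag{6}$$

For $\rho^2>\mu$, the scheme of Nesterov and Stich (2017) is as follows. Start from $x^0=z^0$, with $(A_0,B_0)=(1,\mu)$ if $\mu>0$ and $(A_0,B_0)=(0,1)$ if $\mu=0$. In round $k$, let $a>0$ solve $\rho^2a^2=(A_k+a)(B_k+\mu a)$, and set

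$$A_{k+1}=A_k+a,\qquad B_{k+1}=B_k+\mu a,\qquad \alpha=\frac a{A_{k+1}},\qquad\beta=\frac{\mu a}{B_{k+1}},$$

$$y=\frac{(1-\alpha)x^k+\alpha(1-\beta)z^k}{1-\alpha\beta},\qquad w=(1-\beta)z^k+\beta y.$$

Here $\alpha\beta=\mu/\rho^2<1$. Draw a fresh $\rho$-step at $y$, and put $x^{k+1}=x^+$ and $z^{k+1}=w-a\hat g/B_{k+1}$. For $\mu>0$ we have $B_k=\mu A_k$ and $\alpha=\beta=\sqrt\mu/\rho$, which gives the iteration of Section 4.2.

**Lemma B.2** (Acceleration). *Let $f\in\mathcal F_m(M,\mu)$ and $k\ge1$. Then*

$$\mathbb Ef(x^k)-f_\star\le\begin{cases}2(1-\sqrt\mu/\rho)^k\,(f(x^0)-f_\star),&\mu>0,\\[2pt] 2\rho^2|x^0-x_\star|^2/k^2,&\mu=0.\end{cases}$$

This is the standard argument, stated so that it depends on the sampling only through (6).

*Proof.* Condition on the past and write $g=\nabla f(y)$. Expanding the square, and using the convexity of the squared norm at $w$, gives

$$\tfrac{B_{k+1}}2\mathbb E|z^{k+1}-x_\star|^2\le\tfrac{B_k}2|z^k-x_\star|^2+\tfrac{\mu a}2|y-x_\star|^2+a\langle g,x_\star-w\rangle+\tfrac{A_{k+1}}{2\rho^2}\mathbb E|\hat g|^2.$$

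We bound the last three terms. By (2),

$$\tfrac{\mu a}2|y-x_\star|^2+a\langle g,x_\star-y\rangle\le a(f_\star-f(y)).$$

Since $y=(1-\alpha)x^k+\alpha w$, we have

$$a\langle g,y-w\rangle=A_k\langle g,x^k-y\rangle\le A_k(f(x^k)-f(y)).$$

By (6), the final term is at most $A_{k+1}(f(y)-\mathbb Ef(x^{k+1}))$. The terms in $f(y)$ cancel, so

$$A_k(f(x^k)-f_\star)+\tfrac{B_k}2|z^k-x_\star|^2$$

is nonincreasing in expectation.

If $\mu>0$, then $A_k=(1-\sqrt\mu/\rho)^{-k}$ and $\frac\mu2|x^0-x_\star|^2\le f(x^0)-f_\star$. If $\mu=0$, then $a=\sqrt{A_{k+1}}/\rho$, so $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\rho)$ and $A_k\ge k^2/(4\rho^2)$. ∎

**Theorem B.3** (Upper bound). *For every $b>0$ and $f\in\mathcal F_m(M,\mu)$, the pair (5) is a $\rho$-step with*

$$\rho=\operatorname{tr}(M^{1/2})/b+\sqrt L,$$

*and it uses at most $b$ coordinate queries in expectation. The bounds of Lemma B.2 therefore hold with this $\rho$.*

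*Proof.* Write $g=\nabla f(y)$. The product $M_S^+g$ depends only on the blocks of $g$ in $S$. By (4), the expected number of queries is at most $\sum_S\nu(S)|S|/\sigma=b$.

Also by (4), $\mathbb E\Delta=M^{-1/2}g/\sigma$, so $\mathbb E\hat g=g$. The counts $\xi_S$ are independent with variances $\nu(S)/\sigma$, and $M_S^+MM_S^+=M_S^+$. Hence

$$\mathbb E|\hat g|^2=|g|^2+\sigma\sum_S\nu(S)\langle g,M_S^+g\rangle=|g|^2+\sigma\langle g,M^{-1/2}g\rangle\le\rho\,\langle g,M^{-1/2}g\rangle.$$

Finally $x^+=y-\rho^{-1}M^{-1/2}\hat g$, so (2) gives

$$\mathbb Ef(x^+)\le f(y)-\frac{\langle g,M^{-1/2}g\rangle}\rho+\frac{\mathbb E|\hat g|^2}{2\rho^2}\le f(y)-\frac{\mathbb E|\hat g|^2}{2\rho^2}.\qquad∎$$

## C Random prefixes

This section constructs a second $\rho$-step for Lemma B.2. We first choose one set of blocks for each scale of curvature, and then nest these sets. Write

$$d(t):=\operatorname{tr}\big(M(M+t^2I)^{-1}\big),\qquad\text{so that}\qquad\int_0^\infty d(t)\,dt=\frac\pi2\operatorname{tr}(M^{1/2}).$$

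**Lemma C.1** (One scale). *For every $t>0$, one can compute in $O(n^4)$ operations a nonempty set $S(t)$ of size at most $\lceil2d(t)\rceil$ such that $M-MM_{S(t)}^+M\preceq t^2I$.*

Ridge leverage score sampling gives such a set with an extra logarithmic factor (Musco and Musco, 2017). We avoid that factor with the barrier method of Spielman and Srivastava (2012).

*Proof.* If $\lceil2d(t)\rceil\ge n$, take all blocks. Otherwise we delete indices from $Q_0=M^{-1}$ while raising a lower barrier on its spectrum. Put $\varphi=t^2d(t)$ and $s_k=-t^{-2}+k/\varphi$. We construct nested principal submatrices $Q_k$, of size $n-k$, with

$$Q_k\succ s_kI,\qquad\operatorname{tr}(Q_k-s_kI)^{-1}\le\varphi.$$

This holds at $k=0$.

Suppose it holds at $k\le n-2$. Each eigenvalue of $(Q_k-s_kI)^{-1}$ is then strictly below $\varphi$, so $W=(Q_k-s_{k+1}I)^{-1}$ is positive definite. If $w_i$ are the eigenvalues of $W$, the trace condition says $\sum_iw_i/(1+w_i/\varphi)\le\varphi$. By Cauchy–Schwarz,

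$$(\operatorname{tr}W)^2\le\varphi\sum_iw_i(1+w_i/\varphi)=\varphi\operatorname{tr}W+\operatorname{tr}W^2.$$

Some index $i$ therefore satisfies

$$\frac{(W^2)_{ii}}{W_{ii}}\ge\frac{\operatorname{tr}W^2}{\operatorname{tr}W}\ge\operatorname{tr}W-\varphi.$$

Delete it. By the block inverse formula, $\operatorname{tr}(Q_{k+1}-s_{k+1}I)^{-1}=\operatorname{tr}W-(W^2)_{ii}/W_{ii}\le\varphi$.

After $k=\lceil2d(t)\rceil$ deletions we have $s_k\ge t^{-2}$, so $Q_k^{-1}\preceq t^2I$. Let $S(t)$ be the deleted set. Then $M-MM_{S(t)}^+M$ is the Schur complement $Q_k^{-1}$ padded with zeros. Each deletion costs $O(n^3)$. ∎

Let $t_j=2^{-j}\sqrt L$, and let $J$ be the least $j\ge1$ with $t_j^2<\lambda_n$. Put $S_0=\emptyset$ and $S_j=S_{j-1}\cup S(t_j)$. A nonempty Schur complement of $M$ has all eigenvalues at least $\lambda_n$, so $S_J=[n]$. Order the blocks so that each $S_j$ is a prefix.

At a point $y$ with $g=\nabla f(y)$, draw a level $\ell\in\{1,\dots,J\}$ with $\mathbb P(\ell\ge j)=p_j:=2^{1-j}$. Query the blocks in $S_\ell$, and set

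$$x^+=y-M_{S_\ell}^+g,\qquad\hat g=\sum_{j\le\ell}\frac1{p_j}M\big(M_{S_j}^+-M_{S_{j-1}}^+\big)g.\tag{7}$$

The estimate is a randomly truncated telescoping sum, as in Rhee and Glynn (2015).

**Theorem C.2** (Random prefixes). *The pair (7) is a $\rho$-step with $\rho=(1+\sqrt2)\sqrt L$. It uses at most $6\pi\operatorname{tr}(M^{1/2})/\sqrt L$ queries in expectation. After $O(Jn^4)$ operations of preprocessing, a round costs $O(nm)$ operations per query.*

*Proof.* We split the gradient into orthogonal increments, one for each level, and compare both sides of (6) with their norms.

*Step 1: the descent.* The matrix $\Pi_j=M^{1/2}M_{S_j}^+M^{1/2}$ is the orthogonal projection onto the span of the columns of $M^{1/2}$ indexed by $S_j$. These projections increase from $\Pi_0=0$ to $\Pi_J=I$. Put $\eta_j=|(\Pi_j-\Pi_{j-1})M^{-1/2}g|$. By (2),

$$f(y)-\mathbb Ef(x^+)\ge\tfrac12\mathbb E\langle g,M_{S_\ell}^+g\rangle=\tfrac12\sum_jp_j\eta_j^2.$$

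*Step 2: the estimate.* The mean of $\hat g$ telescopes to $g$. Lemma C.1 gives

$$\|M^{1/2}(I-\Pi_{j-1})\|\le t_{j-1}=p_j\sqrt L$$

for $j\ge2$, and the same bound is immediate for $j=1$. The $j$th term of $\hat g$ therefore has norm at most $\sqrt L\,\eta_j$. Hence

$$\mathbb E|\hat g|^2\le L\sum_{i,j}p_{\max(i,j)}\eta_i\eta_j=L\sum_{i,j}2^{-|i-j|/2}\sqrt{p_i}\,\eta_i\sqrt{p_j}\,\eta_j\le(1+\sqrt2)^2L\sum_jp_j\eta_j^2.$$

The last step bounds the norm of the symmetric matrix $(2^{-|i-j|/2})$ by its largest row sum. Together with Step 1, this is (6).

*Step 3: the queries.* For $j\ge1$ we have $d(t_j)\ge4/5$, so $|S(t_j)|\le3d(t_j)$. Since $d$ is decreasing, $t_jd(t_j)\le2\int_{t_j/2}^{t_j}d(t)\,dt$. Thus

$$\mathbb E|S_\ell|\le\sum_jp_j|S(t_j)|\le\frac6{\sqrt L}\sum_jt_jd(t_j)\le\frac{6\pi\operatorname{tr}(M^{1/2})}{\sqrt L}.$$

*Step 4: the arithmetic.* Precompute the lower triangular Cholesky factor $F$ of $M=FF^\top$ in the chosen order. For a prefix $S$, we have $MM_S^+g=F_{:,S}F_S^{-1}g_S$ and $M_S^{-1}g_S=F_S^{-\top}F_S^{-1}g_S$. For $j\le\ell$, the matrix $F_{S_j}^{-1}g_{S_j}$ consists of the first rows of $F_{S_\ell}^{-1}g_{S_\ell}$. So (7) needs two triangular solves, a row scaling and one product, at total cost $O(nm|S_\ell|)$. The momentum updates cost $O(nm)$. ∎

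## D Interfering chains

From now on, $\mu>0$ and $M\succeq2\mu I$. This section constructs the hard function and bounds the progress of algorithms whose query blocks stay in the span of earlier answers. Appendix E removes that restriction.

**The tree.** Let $\mathcal H$ be the real Hilbert space with an orthonormal basis $(e_\omega)$ indexed by the finite words $\omega$ in the letters $1,\dots,n$, including the empty word $\emptyset$. Let $\mathcal H_k$ be the span of the words of length at most $k$. Define $T_je_{j\omega}=e_\omega$, and $T_je_\omega=0$ if $\omega$ does not begin with $j$. These are the backward shifts of the full Fock space (see Popescu, 1989). The adjoint $T_j^*$ prepends $j$, so

$$T_iT_j^*=\delta_{ij}I,\qquad\sum_j|T_jv|^2\le|v|^2.\tag{8}$$

**The chains.** Put

$$\kappa_j=\frac{\lambda_j}\mu,\qquad q_j=\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1},\qquad v_j=\gamma_j\sum_{t\ge0}q_j^t\,e_{j^t}.$$

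Here $j^t$ repeats the letter $j$ exactly $t$ times, and $\gamma_j>0$ is chosen so that $|v_j|^2=\gamma_j^2/(1-q_j^2)=\sqrt{\kappa_j}$. Then $\sum_j|v_j|^2=\mathcal T$, and

$$T_iv_j=\delta_{ij}\,q_jv_j,\qquad q_jT_j^*v_j=v_j-\gamma_je_\emptyset.\tag{9}$$

Since $\kappa_j\ge2$ and $\operatorname{artanh}(s)/s$ is increasing,

$$q_j^2\ge17-12\sqrt2>\frac1{34},\qquad\log\frac1{q_j^2}=4\operatorname{artanh}(\kappa_j^{-1/2})\le\frac5{\sqrt{\kappa_j}}.\tag{10}$$

Define on $\mathcal H$

$$\phi_j(y)=\frac{\lambda_j-\mu}8|(I-T_j)y|^2+\frac\mu2|y|^2-\frac{\mu\gamma_j}{1-q_j}\langle e_\emptyset,y\rangle.$$

Along the ray $(j^t)_{t\ge0}$, this is the quadratic chain of Nesterov (2004) with a free end.

**Lemma D.1** (The minimizers). *The Hessian of $\phi_j$ lies between $\mu I$ and $\lambda_jI$. Its minimizer is $v_j$, and $\phi_j(0)-\phi_j(v_j)\le\mu|v_j|^2$.*

*Proof.* The first claim follows from $\|I-T_j\|\le2$. Dropping the index $j$, we have $(\lambda-\mu)/4=\mu q/(1-q)^2$. By (9),

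$$\nabla\phi(v)=\frac{\mu q}{1-q}(v-T^*v)+\mu v-\frac{\mu\gamma}{1-q}e_\emptyset=0.$$

Finally, $\phi(0)-\phi(v)=\frac{\mu\gamma^2}{2(1-q)}=\frac\mu2(1+q)|v|^2$. ∎

A *span sequence* consists of subspaces $\mathcal K_0=\mathbb Re_\emptyset$ and $\mathcal K_{k+1}=\mathcal K_k+\mathbb Rg_k$, where

$$g_k=\sum_jc_j\nabla\phi_j(y_j)\qquad\text{for some }c\in\mathbb R^n\text{ and }y_1,\dots,y_n\in\mathcal K_k.$$

Let $\Gamma_k$ be the Gram matrix of the components of $v_1,\dots,v_n$ orthogonal to $\mathcal K_k$. Its diagonal entries are $r_{j,k}:=\operatorname{dist}(v_j,\mathcal K_k)^2$.

**Lemma D.2** (One query). *Every span sequence satisfies $\mathcal K_k\subseteq\mathcal H_k$ and, for some $\zeta_k\in\mathbb R^n$,*

$$\Gamma_{k+1}=\Gamma_k-\zeta_k\zeta_k^\top\ \succeq\ \operatorname{diag}(q_j^2\,r_{j,k}).$$

*Moreover $\Gamma_0=\operatorname{diag}(q_j^2\sqrt{\kappa_j})$.*

On the diagonal, the inequality says that a query advances each chain by at most one step. The full matrix inequality, together with the rank-one update, will limit the total over all chains.

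*Proof.* We first show that $T_i\mathcal K_{k+1}\subseteq\mathcal K_k$ for every $i$. The space $\mathcal K_0$ is invariant under all $T_i$. Suppose that $\mathcal K_k$ is invariant. For $y\in\mathcal K_k$, the formula for $\phi_j$ gives

$$\nabla\phi_j(y)\in\mathcal K_k+T_j^*\mathcal K_k.$$

By (8), $T_ig_k\in\mathcal K_k$. This proves the inclusion and the invariance of $\mathcal K_{k+1}$. The same display gives $\mathcal K_k\subseteq\mathcal H_k$ by induction.

If $\mathcal K_{k+1}=\mathcal K_k$, take $\zeta_k=0$. Otherwise let $\zeta_k$ list the inner products of the $v_j$ with a unit vector of $\mathcal K_{k+1}$ orthogonal to $\mathcal K_k$. This gives the equality.

For $a\in\mathbb R^n$ and $y\in\mathcal K_{k+1}$, (8) and (9) give

$$\Big|\sum_ja_jv_j-y\Big|^2\ge\sum_i|a_iq_iv_i-T_iy|^2\ge\sum_ia_i^2q_i^2\,r_{i,k}.$$

The minimum of the left side over $y$ is $a^\top\Gamma_{k+1}a$, which proves the inequality. Finally, the vectors $v_j-\gamma_je_\emptyset$ have disjoint supports and squared norms $q_j^2|v_j|^2$. ∎

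**Proposition D.3** (A shared budget). *For every span sequence and every $N\ge0$, there are real numbers $N_j\ge0$ with $\sum_jN_j\le6N$ and $r_{j,N}\ge q_j^{2N_j}r_{j,0}$. Consequently,*

$$\sum_j\operatorname{dist}(v_j,\mathcal K_N)^2\ge\frac{\mathcal T}{34}\,e^{-30N/\mathcal T}.$$

The number $N_j$ acts as the number of queries spent on chain $j$. One query can advance many chains only when their residuals are correlated, and doing so uses up the correlation.

*Proof.* We measure correlation by the Hadamard ratio of a positive definite matrix,

$$\operatorname{Had}(G)=\frac{\det G}{\prod_jG_{jj}}.$$

It is at most one, and it is unchanged by positive diagonal congruences. It is also nondecreasing in each diagonal entry. Indeed, let $G'$ omit index $j$, and let $u$ be the off-diagonal part of column $j$. Then $\det G/G_{jj}=\det G'\,(1-u^\top G'^{-1}u/G_{jj})$.

*Step 1: normalization.* Put $\theta_j=1-q_j^2$. By Lemma D.2, every $r_{j,k}$ is positive. Let $C_k$ have unit diagonal and off-diagonal entries

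$$(C_k)_{ij}=\frac{(\Gamma_k)_{ij}}{\sqrt{\theta_i\theta_j\,r_{i,k}\,r_{j,k}}},\qquad\text{and put}\qquad z_{j,k}=\frac{(\zeta_k)_j}{\sqrt{\theta_jr_{j,k}}}.$$

Write $z_k=(z_{j,k})_j$ and $s_k=|z_k|^2$. Lemma D.2 becomes

$$C_0=I,\qquad C_k-z_kz_k^\top\succeq0,\qquad r_{j,k+1}=(1-\theta_jz_{j,k}^2)\,r_{j,k}.$$

In particular $z_{j,k}^2\le1$. For $u\in[0,1]$, convexity gives $(1-\theta_j)^u\le1-\theta_ju$. Therefore $r_{j,N}\ge q_j^{2N_j}r_{j,0}$ with $N_j:=\sum_{k<N}z_{j,k}^2$. It remains to bound $\sum_jN_j=\sum_{k<N}s_k$.

*Step 2: the potential.* Let $\tau=1/33$, so that $(1+\tau)\theta_j\le1$ by (10). Fix $k$, and put

$$G=\tau I+C_k-z_kz_k^\top\succeq\tau I,\qquad E=\operatorname{diag}\Big(\sqrt{1-\theta_jz_{j,k}^2}\Big).$$

The matrix $E(\tau I+C_{k+1})E$ has the same off-diagonal entries as $G$. Its diagonal entries satisfy

$$(1+\tau)(1-\theta_jz_{j,k}^2)\ge1+\tau-z_{j,k}^2=G_{jj}.$$

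Hence $\tau I+C_{k+1}$ is positive definite, and $\operatorname{Had}(\tau I+C_{k+1})\ge\operatorname{Had}(G)$.

To bound $\operatorname{Had}(G)$, note that

$$\det(\tau I+C_k)=\det G\,(1+z_k^\top G^{-1}z_k)\le\det G\,(1+s_k/\tau)$$

and $\prod_jG_{jj}\le(1+\tau)^ne^{-s_k/(1+\tau)}$. Combining these inequalities,

$$\log\operatorname{Had}(\tau I+C_{k+1})-\log\operatorname{Had}(\tau I+C_k)\ge\psi(s_k),\qquad\psi(s):=\frac{33s}{34}-\log(1+33s).$$

*Step 3: summation.* The ratio starts at one and never exceeds one, so $\sum_{k<N}\psi(s_k)\le0$. The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(6)>0$. It is therefore positive on $[6,\infty)$, and Jensen's inequality gives $\sum_{k<N}s_k\le6N$.

Finally, (10) and Jensen's inequality with weights $\sqrt{\kappa_j}/\mathcal T$ give

$$\sum_jr_{j,N}\ge\frac1{34}\sum_j\sqrt{\kappa_j}\,e^{-5N_j/\sqrt{\kappa_j}}\ge\frac{\mathcal T}{34}\,e^{-30N/\mathcal T}.\qquad∎$$

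## E From span sequences to all algorithms

This section transfers Proposition D.3 to arbitrary randomized algorithms in finite dimension, and then combines the result with Theorem B.3.

**Theorem E.1** (Lower bound). *Let $\mu>0$, $M\succeq2\mu I$ and $N\ge0$. There are an integer $m$ and a distribution over quadratics $f\in\mathcal F_m(M,\mu)$, with $f(0)>f_\star$, such that the following holds. The output $\hat x$ of any randomized algorithm making at most $N$ directional queries satisfies, with probability at least $3/4$,*

$$f(\hat x)-f_\star\ge\frac1{140}\,e^{-30N/\mathcal T}\,(f(0)-f_\star).$$

*Proof.* We take many copies of the tree, put the linear term in only one copy, and rotate the whole space at random. A query outside the known span then explores a random mixture of copies. We reveal such mixtures in full, and show that what remains is a span sequence.

*Step 1: the instance.* Let $v_j^D$ minimize $\phi_j$ over $\mathcal H_D$. Its value is at most that of the truncation of $v_j$, so strong convexity gives $v_j^D\to v_j$ as $D\to\infty$. By Proposition D.3 and the triangle inequality, we can fix $D>N$ such that every span sequence satisfies

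$$\sum_j\operatorname{dist}(v_j^D,\mathcal K_N)^2\ge\frac{\mathcal T}{35}\,e^{-30N/\mathcal T}.\tag{11}$$

Write the restriction of $\phi_j$ to $\mathcal H_D$ as $\frac12\langle y,A_jy\rangle-\langle b_j,y\rangle$.

Put $h=\dim\mathcal H_D$, $R=8hn(N+1)$ and $m=hR$. Identify $\mathbb R^m$ with $\mathcal H_D\otimes\mathbb R^R$, the space of $h\times R$ matrices, and fix a unit vector $\mathbf e\in\mathbb R^R$. The function

$$\Phi_j(y)=\tfrac12\langle y,(A_j\otimes I)y\rangle-\langle b_j\otimes\mathbf e,y\rangle$$

has Hessian between $\mu I$ and $\lambda_jI$, and minimizer $v_j^D\otimes\mathbf e$.

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $M$ for $\lambda_1,\dots,\lambda_n$, and put $y_j(x)=x^\top u_j\in\mathbb R^m$. Draw a Haar orthogonal matrix $U$ on $\mathbb R^m$, and set

$$f(x)=\sum_j\Phi_j\big(U^{-1}y_j(x)\big).$$

Since $|x|^2=\sum_j|y_j(x)|^2$ and $\langle x,Mx\rangle=\sum_j\lambda_j|y_j(x)|^2$, we have $f\in\mathcal F_m(M,\mu)$. The linear terms are nonzero, and Lemma D.1 gives $0<f(0)-f_\star\le\mu\mathcal T$. A query $(x,c)$ returns $f(x)$ and

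$$U\sum_j\langle c,u_j\rangle\,\nabla\Phi_j\big(U^{-1}y_j(x)\big).\tag{12}$$

*Step 2: revealing the rotation.* Fix the algorithm's random seed. We may assume that it makes exactly $N$ queries. We maintain a span sequence $\mathcal K_0,\dots,\mathcal K_k$ and a subspace $V\subseteq\mathbb R^R$, initially zero, and we reveal $U$ on

$$\mathcal E=\mathcal K_k\otimes\mathbf e+\mathcal H_D\otimes V.$$

Two properties hold throughout. First, the revealed data determine all previous answers, and hence the next query. Second, given these data, $U$ is uniform among the orthogonal maps with the revealed restriction. By invariance of Haar measure, the second property persists when we reveal the image, under $U$ or $U^{-1}$, of a vector determined by the revealed data. It also persists when we reveal independent auxiliary randomness.

Given the next query $x$, process the vectors $y=y_j(x)$ one at a time. Let $y^\perp$ be the component of $y$ orthogonal to $U\mathcal E$. If $y^\perp\ne0$, reveal $U^{-1}y^\perp/|y^\perp|$, which is conditionally uniform on the unit sphere of $\mathcal E^\perp$. Multiply this vector by an independent $\chi$ variable with $\dim\mathcal E^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal E$. The result $Z$ is a standard Gaussian $h\times R$ matrix, independent of everything revealed before $y$ was processed. It satisfies $U^{-1}y\in\mathcal E+\mathbb RZ$. If $y^\perp=0$, draw $Z$ afresh.

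In both cases, add the $h$ rows of $Z$ to $V$, and reveal $U$ on the enlarged $\mathcal E$. This space now contains $U^{-1}y$.

*Step 3: the answer.* After all $n$ vectors have been processed, the revealed data determine vectors $\bar y_j\in\mathcal K_k$ with

$$U^{-1}y_j(x)\in\bar y_j\otimes\mathbf e+\mathcal H_D\otimes V.\tag{13}$$

The subspace $\mathcal H_D\otimes V$ is invariant under every $A_j\otimes I$. Also $A_j\bar y_j-b_j=\nabla\phi_j(\bar y_j)$, because this gradient lies in $\mathcal H_{k+1}\subseteq\mathcal H_D$. The preimage of (12) under $U$ therefore belongs to

$$g_k\otimes\mathbf e+\mathcal H_D\otimes V,\qquad g_k:=\sum_j\langle c,u_j\rangle\nabla\phi_j(\bar y_j).$$

Set $\mathcal K_{k+1}=\mathcal K_k+\mathbb Rg_k$, and reveal $U$ on the new $\mathcal E$. This extends the span sequence. Both (12) and $f(x)$ are now determined by the revealed data.

*Step 4: the output.* Process $\hat x$ as in Step 2, so that (13) holds for it with $\bar y_j\in\mathcal K_N$. The final $V$ is spanned by $hn(N+1)=R/8$ independent standard Gaussian vectors. Hence the projection $P_V$ satisfies $\mathbb E|P_V\mathbf e|^2=1/8$. By Markov's inequality, $|P_{V^\perp}\mathbf e|^2\ge1/2$ with probability at least $3/4$.

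Applying the projection $I\otimes P_{V^\perp}$ to (13) gives

$$\big|U^{-1}y_j(\hat x)-v_j^D\otimes\mathbf e\big|\ge|\bar y_j-v_j^D|\cdot|P_{V^\perp}\mathbf e|.$$

On the event above, strong convexity and (11) yield

$$f(\hat x)-f_\star\ge\frac\mu2|\hat x-x_\star|^2\ge\frac{\mu\mathcal T}{140}\,e^{-30N/\mathcal T}.$$

Since $f(0)-f_\star\le\mu\mathcal T$, the theorem follows. ∎

**Corollary E.2** (The complexity). *The inequalities of Theorem 3 hold.*

*Proof.* Suppose that an algorithm succeeds with probability at least $2/3$ on every function, using $N$ directional queries. On the random instance of Theorem E.1, its success event meets the event of that theorem, because $2/3+3/4>1$. Hence $\varepsilon\ge e^{-30N/\mathcal T}/140$, which is the lower bound.

For the upper bound, run the method of Theorem B.3 from $x^0=0$ with $b=b_{\rm crit}$, so that $\rho=2\sqrt L$. Use

$$k=\big\lceil2\sqrt{L/\mu}\,\log(12/\varepsilon)\big\rceil$$

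rounds. The expected relative error is at most $\varepsilon/6$, and the expected number of queries is at most $3\mathcal T\log(12/\varepsilon)$. Abort if the number of queries would exceed $18\mathcal T\log(12/\varepsilon)$. By Markov's inequality, each of the two ways to fail has probability at most $1/6$. ∎

**Corollary E.3** (Without strong convexity). *Let $M\succ0$ and $N\ge\operatorname{tr}(M^{1/2})/\sqrt{\lambda_n}$. There are $m$ and a distribution over $\mathcal F_m(M,0)$ on which every algorithm with at most $N$ directional queries satisfies, with probability at least $3/4$,*

$$f(\hat x)-f_\star\ge10^{-6}\,\frac{\big(\operatorname{tr}M^{1/2}\big)^2\,|x_\star|^2}{N^2}.$$

This matches the order of Theorem B.3 at $\mu=0$ and $b=b_{\rm crit}$.

*Proof.* Apply Theorem E.1 with $\mu=(\operatorname{tr}(M^{1/2})/(30N))^2\le\lambda_n/2$, for which $\mathcal T=30N$. Then use $f(0)-f_\star\ge\frac\mu2|x_\star|^2$ and $280\cdot900\,e<10^6$. ∎
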